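# Integer Decompositions for Steiner Connectivity Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Shepherd conjectured that the cut relaxation of every 0-1 skew supermodular network design problem has the 2-approximate integer decomposition property. They proved this for proper and for downward monotone functions. We prove it for *anchored* families, in which two sets uncross by intersection and union if they share a terminal, and by differences otherwise. This settles the case of raising the edge-connectivity of a terminal set by one in an arbitrary graph. The result follows from an exact packing theorem for digraphs in which every non-terminal has in-degree at least its out-degree. That theorem contains both Edmonds' theorem on disjoint spanning arborescences and the Lomonosov–Frank multiflow theorem. We use it to extend the forest packing lemma for Eulerian graphs from the family of all cuts to the minimum cuts of any host graph. We also prove the integer-valued form of the conjecture for downward monotone functions, with parallel edges allowed in a solution. The general conjecture remains open.

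**Keywords:** network design, connectivity augmentation, integer decomposition, uncrossable family, arborescence packing.

## 1 Introduction

This article concerns the decomposition of a doubled fractional solution of a network design problem into integral solutions. For spanning trees, such a decomposition follows from a classical theorem on digraphs. We write $\rho(X)$ for the number of arcs entering a node set $X$.

**Theorem 1.1 (Edmonds [6])** *Let $R_1,\dots,R_N$ be nonempty node sets in a digraph. There are arc-disjoint spanning branchings with root sets $R_1,\dots,R_N$ if and only if $\rho(X)\ge|\{i:R_i\cap X=\emptyset\}|$ for every nonempty $X$.*

Let $G=(V,E)$ be an undirected graph, and let $f$ be a nonnegative integer function on a family $\mathcal F$ of subsets of $V$. An edge vector $x\ge0$ is *$f$-connected* if $x(\delta(X))\ge f(X)$ for all $X\in\mathcal F$. The function $f$ is *skew supermodular* if, for all $X,Y\in\mathcal F$, one of the pairs $(X\cap Y,X\cup Y)$ and $(X-Y,Y-X)$ lies in $\mathcal F$ and has total value at least $f(X)+f(Y)$.

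**Conjecture 1.2 (Chekuri and Shepherd [3])** *Let $f$ be a $\{0,1\}$ skew supermodular function. If $x\in[0,1]^E$ is $f$-connected and $kx$ is integral, then there are $f$-connected integer vectors $h_1,\dots,h_k$ with $\sum_i h_i\le 2kx$.*

The integrality gap of the cut relaxation is at most 2 [12, 16], so $2x$ dominates a convex combination of integral solutions. The conjecture asks for a combination whose coefficients are all $1/k$. The factor 2 is already needed for spanning trees in a long cycle.

For proper functions, the proof in [3] removes the Steiner nodes by splitting off. This step fails for connectivity augmentation, which is the main source of other $\{0,1\}$ skew supermodular functions. Suppose the existing network is the path $s,a,b,t$, and we want a second $s$-$t$ path using the new edges $sb$ and $at$. The sets to be covered are $\{s\}$, $\{s,a\}$ and $\{s,a,b\}$. Each of $a,b$ has only one neighbour in $G$, so splitting off deletes edges that are needed. With many terminals, the existing network constrains the Steiner nodes differently for different terminals; see [5].

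### 1.1 Anchored Families

Fix a set $T\subseteq V$ of *terminals*, and call the other nodes *Steiner nodes*. A family $\mathcal F$ is *anchored at $T$* if every member meets $T$ and all $X,Y\in\mathcal F$ satisfy the following.

* **(A1)** If $X\cap Y\cap T\ne\emptyset$, then $X\cap Y,\ X\cup Y\in\mathcal F$.
* **(A2)** If $X\cap Y\cap T=\emptyset$, then $X-Y,\ Y-X\in\mathcal F$.

A set of arcs *covers* a family if every member is entered by one of the arcs. Our main result is the following.

**Theorem 1.3 (The Cover Packing Theorem)** *Let $\mathcal F$ be anchored at $T$, and partitioned into $\mathcal F_1,\dots,\mathcal F_m$ so that members of different parts share no terminal. Let $D$ be a digraph on $V$ in which every Steiner node has in-degree at least its out-degree. For nonnegative integers $k_1,\dots,k_m$, the following are equivalent.*

1. *$\rho(X)\ge k_j$ for every $j$ and every $X\in\mathcal F_j$.*
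2. *There are $k_1+\dots+k_m$ pairwise disjoint arc sets, $k_j$ of which cover $\mathcal F_j$ for each $j$.*

Several known theorems are special cases.

* With $m=1$ and $T=V$ we get Frank's theorem on disjoint covers of an intersecting family [7], and hence Edmonds' theorem on spanning arborescences.
* With $m=1$ and all sets that meet $T$ and avoid a root, we get the packing of Steiner arborescences due to Bang-Jensen, Frank and Jackson [2].
* With one part $\{X:X\cap T=\{t\}\}$ for each terminal $t$, we get the theorem of Lomonosov and Frank on arc-disjoint $T$-paths in Eulerian digraphs [8].

**Corollary 1.4** *Conjecture 1.2 holds when $f\equiv1$ on an anchored family. In particular, let $W$ be any graph on $V$, and let $\lambda$ be the edge-connectivity in $W$ of a set $T$ with $|T|\ge2$. The conjecture holds for the problem of adding edges of $G$ to $W$ so that $T$ becomes $(\lambda+1)$-edge-connected.*

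The latter is the *Steiner connectivity augmentation problem* [10]. It is an embedded connectivity problem in the sense of [3, Section 5.2], since nodes belonging only to $W$ can be added to $G$ as isolated nodes. It is also the problem solved in each phase of the primal-dual algorithm of [16] when the requirements have the form $r_{uv}=\min\{r_u,r_v\}$.

### 1.2 Demand Pairs and Higher Requirements

Steiner forest problems have no common root, so their families need not be anchored. Theorem 1.3 can nevertheless be applied to them piece by piece. A family $\mathcal C$ of nonempty proper subsets of $V$ is *symmetric crossing* if it is closed under complements, and $X\cap Y,X\cup Y\in\mathcal C$ whenever $X,Y\in\mathcal C$, $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$. The shores of the global minimum cuts of a graph form such a family.

**Theorem 1.5** *Let $G$ be an Eulerian graph and $\mathcal C$ a symmetric crossing family on its nodes. Let $s_1t_1,\dots,s_\ell t_\ell$ be pairs of nodes. Suppose that every member of $\mathcal C$ separating one of the pairs is crossed by at least $2k$ edges. Then $G$ has $k$ disjoint edge sets, each of which crosses all these members.*

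When $\mathcal C$ consists of all cuts, this is the Forest Packing Lemma of [3]. Recall that a $\{0,1\}$ function $g$ is *proper* if it is symmetric, $g(V)=0$, and a disjoint union of sets of value 0 has value 0.

**Corollary 1.6** *Conjecture 1.2 holds for the restriction of a $\{0,1\}$ proper function to a symmetric crossing family. In particular, it holds for the problem of augmenting a $\lambda$-edge-connected graph on $V$ so that given pairs become $(\lambda+1)$-edge-connected.*

Chekuri and Shepherd also ask about requirements larger than 1. We answer this for one of their two classes.

**Theorem 1.7** *Let $f$ be a nonnegative integer function on the nonempty subsets of $V$, with $f(X)\ge f(Y)$ whenever $X\subseteq Y$. If $x$ is $f$-connected and $kx$ is integral, then there are $f$-connected integer vectors $h_1,\dots,h_k$, possibly with entries larger than 1, such that $\sum_i h_i\le2kx$.*

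### 1.3 Further Related Work

Cheriyan, Jordán and Ravi [4] decompose covers of laminar families, and Fukunaga and Nagamochi [9] give approximate integer decompositions for set connectors. Szegő [15] extends Frank's theorem to several intersecting families. Steiner forest packing without the Eulerian assumption is studied in [13, 17].

Our argument borrows from three sources. Lemma 3.1 adapts Lovász's proof of Edmonds' theorem [14], as used by Frank [7]. Dividing an instance along a tight cut is a familiar method for multiflows [1, 11]. Contracting a minimal deficient set, as in Section 4, comes from [3]. The new ingredient is a pair of arc substitutions which apply when a Steiner node cannot be split off.

## 2 Preliminaries

Parallel edges and arcs are allowed, and loops are deleted when they arise. Eulerian graphs and digraphs need not be connected. A node is *balanced* if its in-degree equals its out-degree. A set $X$ *splits* $U$ if $U\cap X$ and $U-X$ are both nonempty. An edge or arc *crosses* $X$ if it has exactly one end in $X$.

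Let $d(P,Q)$ count the arcs between disjoint sets $P$ and $Q$, in either direction. We use the standard identity
$$\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)+d(X-Y,Y-X).\tag{1}$$
If all nodes of $X\cap Y$ are balanced, then also
$$\rho(X)+\rho(Y)=\rho(X-Y)+\rho(Y-X)+d(X\cap Y,V-(X\cup Y)).\tag{2}$$

**Lemma 2.1** *Suppose a family contains the union of any two intersecting members. Then the arcs of an inclusionwise minimal cover have distinct heads.*

**Proof:** Suppose two arcs $a,b$ of the cover have the same head. By minimality, some member $X$ is entered only by $a$ among the arcs of the cover, and some member $Y$ only by $b$. The tail of $a$ then lies in $Y$, and the tail of $b$ lies in $X$. So no arc of the cover enters the member $X\cup Y$, a contradiction. ■

## 3 Packing Covers of Anchored Families

We first treat digraphs in which no arc leaves a Steiner node, and then reduce the general case to this one.

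**Lemma 3.1** *Let $\mathcal F$ be anchored at $T$. Suppose every arc of $D$ has its tail in $T$, and $\rho(X)\ge k\ge1$ for all $X\in\mathcal F$. Then $D$ has $k$ disjoint covers of $\mathcal F$.*

**Proof:** The assumption on tails has the following consequence.

($\ast$) If members $X,Y$ share no terminal, then every arc entering the member $X-Y$ enters $X$.

By induction on $k$, it suffices to find a cover $H$ such that $\rho'\ge k-1$ on $\mathcal F$, where $\rho'$ denotes in-degree in $D-H$. We start with $H=\emptyset$ and maintain this inequality. Call a member $X$ *critical* if $\rho'(X)=k-1$. In each step we take a maximal member $Z$ not entered by $H$, and add an arc that enters $Z$ and enters no critical member. We must show that such an arc exists.

First we claim that no member $X\subseteq Z$ is critical. For each $a\in H$ entering $X$, let $Z_a$ be the member chosen when $a$ was added. Since $a$ does not enter $Z$, its tail lies in $Z-Z_a$. If $Z$ and $Z_a$ shared a terminal, then $Z\cup Z_a$ would be a member not entered by the arcs added before $a$. This contradicts the maximality of $Z_a$. Hence $X^*=X-\bigcup_a Z_a$ is a member by (A2). Every arc entering $X^*$ enters $X$ by ($\ast$). None of these arcs is in $H$, because the head of $a$ lies in $Z_a$. Thus $\rho'(X)\ge\rho(X^*)\ge k$, as claimed.

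Obtain $Z^*$ from $Z$ by subtracting all critical members that share no terminal with $Z$. Then $Z^*$ is a member with the same terminals as $Z$, and every arc entering $Z^*$ enters $Z$. Moreover, a critical member meets $Z^*$ exactly when it shares a terminal with $Z^*$. If there is no such critical member, any arc entering $Z^*$ will do.

Otherwise let $X$ be a minimal critical member meeting $Z^*$. The member $X\cap Z^*$ is not critical, so $\rho'(X\cap Z^*)>\rho'(X)$. Hence some arc $uv$ has $u\in X-Z^*$ and $v\in X\cap Z^*$. This arc enters $Z$. Suppose it also enters a critical member $Y$.

* If $X,Y$ share a terminal, then $X\cap Y$ is critical by (1). It contains $v$ but not $u$.
* If they share none, then $X-Y$ is critical by ($\ast$). It has the same terminals as $X$ but does not contain $v$.

Both cases contradict the minimality of $X$. ■

**Proof of Theorem 1.3:** Statement 2 clearly implies statement 1. For the converse, note that the sets produced by (A1) lie in the common part of $X$ and $Y$, and that in (A2) the set $X-Y$ lies in the part of $X$. We may therefore discard the parts with $k_j=0$. Call $X\in\mathcal F_j$ *tight* if $\rho(X)=k_j$.

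Add a new terminal $r$ lying in no member. Add arcs from Steiner nodes to $r$ until every Steiner node is balanced. These arcs enter no member. We prove the theorem for instances of this form, by induction first on the number of arcs whose head is a Steiner node, and then on $|V|$.

An isolated Steiner node can be deleted from $V$ and from all members, so we assume there is none. If there are no Steiner nodes at all, then no arc enters members of two different parts, and we apply Lemma 3.1 to each part. So assume that a Steiner node exists.

**Shrinking a tight set.** Suppose $Z$ is tight, $|Z|\ge2$, and no Steiner node of $Z$ has a neighbour in $Z$. Say $Z\in\mathcal F_1$.

Every member $X$ meeting $Z$ shares a terminal with $Z$. Otherwise $Z-X\in\mathcal F_1$, and every arc entering $Z-X$ enters $Z$. Some further arc enters $Z$ at a Steiner node of $X\cap Z$. This gives $\rho(Z-X)<k_1$, a contradiction.

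Shrink $Z$ to a terminal and keep the members that do not split $Z$. Induction gives a packing for this instance. Let $A_1,\dots,A_{k_1}$ be its covers for the first part. Each contains exactly one of the $k_1$ arcs entering $Z$, and the other covers contain none.

Next take the arcs of $D$ with head in $Z$, and move every tail outside $Z$ to $r$. All tails are now terminals. By Lemma 3.1, these arcs contain disjoint covers $B_1,\dots,B_{k_1}$ of the members contained in $Z$. Each $B_i$ has exactly one arc entering $Z$. Renumber so that it is the one in $A_i$.

Replace $A_i$ by $A_i\cup B_i$, and let $\rho_i$ denote in-degree in this set. The covers remain disjoint. A member $X$ meeting $Z$ belongs to $\mathcal F_1$, and (A1) and (1) give
$$\rho_i(X)\ge\rho_i(X\cap Z)+\rho_i(X\cup Z)-\rho_i(Z)\ge1+1-1.$$
Members disjoint from $Z$ were already covered. We may thus assume that no such $Z$ exists.

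**Choosing a Steiner node.** Let $U$ be a minimal tight member with at least two nodes, or let $U=V$ if there is none. By our assumptions, some Steiner node $w\in U$ has a neighbour in $U$.

**Claim 3.2** *Let $X$ be a tight member that splits $U$. Then one side $X^\circ\in\{X,V-X\}$ meets $U$ in a single terminal $t$, the set $\{t\}$ is tight, and no arc joins $U-t$ and $X^\circ-t$. If $U$ contains two terminals, then $X^\circ=X$.*

If $U=V$, then $X$ is a singleton and the claim is clear. So let $U$ be tight. If $X$ and $U$ share a terminal, then (1) shows that $X\cap U$ is tight and that no arc joins $X-U$ and $U-X$. By minimality of $U$, the set $X\cap U$ is a singleton, and we take $X^\circ=X$. If they share no terminal, then (2) shows that $U-X$ is tight and that no arc joins $X\cap U$ and $V-(X\cup U)$. Now $U-X$ is a singleton, consisting of the only terminal of $U$, and we take $X^\circ=V-X$. This proves the claim.

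We finish by making a *substitution*. Some arcs are removed and others are added, and the new arcs *represent* pairwise disjoint sets of removed arcs. We require that whenever a new arc enters a member, so does one of the arcs it represents. A packing in the new digraph then gives a packing in $D$.

Each substitution below keeps the Steiner nodes balanced and reduces the number of arcs with a Steiner head. Each also lowers the in-degree of any member by at most one. Induction therefore applies once we check that no tight member loses in-degree.

**Case 1: splitting off.** Suppose there are arcs $uw$ and $wy$ such that $u$ or $y$ lies in $U$, and we do not have $u=y$ with $\{u\}$ tight. Replace them by $uy$, which represents both.

A set $X$ loses in-degree only if it separates $w$ from both $u$ and $y$. Such a set splits $U$. If it were tight, Claim 3.2 would give $w\in U-t$ and $u,y\in X^\circ$. This forces $u=y=t$, which we excluded.

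Suppose now that Case 1 does not apply. The node $w$ is balanced and has a neighbour in $U$, so all arcs at $w$ join it to one node $t\in U$ with $\{t\}$ tight. In particular there are arcs $tw$ and $wt$. Let $Q$ be the intersection of all members containing both $t$ and $w$, with $Q=V$ if there are none. Then $Q\subseteq U$, and by (A1) either $Q$ is a member or $Q=V$.

**Case 2: $Q$ contains a terminal $y\ne t$.** This includes the case $Q=V$, where we take $y=r$. Replace $tw$ and $wt$ by $yt$, which represents $wt$. If $yt$ enters a member $X$, then $t\in X$ and $Q\not\subseteq X$. Hence $w\notin X$, and $wt$ enters $X$.

A member loses in-degree only if it contains $w$ but not $t$, or contains $t$ and $y$ but not $w$. Such a member splits $U$, and its intersection with $U$ is not a single terminal. Since $U$ contains two terminals, Claim 3.2 shows that it is not tight.

**Case 3: $t$ is the only terminal in $Q$.** Now $Q$ and $\{t\}$ belong to the same part, so $\rho(Q)\ge\rho(\{t\})$. The arc $wt$ enters $\{t\}$ but not $Q$. Hence some arc $uv$ enters $Q$ at a Steiner node $v$. We have $u\ne t$, and so $v\ne w$.

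No member $X$ separates $v$ from both $t$ and $w$. Indeed, if $t,w\in X$, then $Q\subseteq X$. If $t,w\notin X$, then $Q-X$ is a member containing $t$ and $w$, so $Q\cap X=\emptyset$.

Replace the three arcs $uv,wt,tw$ by the two arcs $ut$ and $tv$. Let $ut$ represent $\{uv,wt\}$, and let $tv$ represent $tw$. If $tv$ enters a member $X$, then $w\in X$, and so $tw$ enters $X$. If $ut$ enters $X$, then either $w\notin X$ and $wt$ enters $X$, or $w,v\in X$ and $uv$ enters $X$.

A member that does not separate $t$ from $w$ keeps its in-degree. For the other members, the contributions to $\rho(X)$ are as follows, where brackets denote indicators.

| | removed arcs | new arcs |
|---|---|---|
| $t\in X,\ w\notin X$ | $1+[v\in X,\ u\notin X]$ | $[u\notin X]$ |
| $w\in X,\ t\notin X$ | $1+[v\in X,\ u\notin X]$ | $[v\in X]$ |

In both rows the loss is at most one, and it is zero when $u$ and $v$ lie on the same side as $w$. If $X$ is tight, Claim 3.2 gives $X^\circ\cap U=\{t\}$, so $v,w\notin X^\circ$. As $u\ne t$ is a neighbour of $v$, also $u\notin X^\circ$. Thus no tight member loses in-degree, and the proof is complete. ■

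**Proof of Corollary 1.4:** Replace each edge $e$ by $kx_e$ arcs in each direction. All nodes are balanced, and every member has in-degree at least $k$. Theorem 1.3 with $m=1$ gives $k$ disjoint covers. Let $h_i$ be the incidence vector of the edges used by the $i$th cover. Then $h_i$ is $f$-connected and $\sum_i h_i\le2kx$.

For the augmentation problem, fix $r\in T$. The cuts to be crossed are those of the sets $X$ with $r\notin X$, $X\cap T\ne\emptyset$ and $|\delta_W(X)|=\lambda$. If two such sets share a terminal, their intersection and union both split $T$, and submodularity of the cut function gives (A1). If they share none, both differences split $T$, and posimodularity gives (A2). ■

## 4 Packing Forests Across Minimum Cuts

Let $D$ be an Eulerian digraph and $\mathcal C$ a symmetric crossing family on its nodes. By taking complements, we see that $X-Y\in\mathcal C$ whenever $X,Y\in\mathcal C$ and neither contains the other.

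A member $X$ is *deficient* if $\rho(X)<k$. Two distinct nodes are *linked* if no deficient member separates them. A node $v$ is *light* if $\{v\}$ is a deficient member. Theorem 1.5 follows by applying the next result to an Eulerian orientation of $G$. Property (ii) is included for the sake of the induction.

**Theorem 4.1** *The arcs of $D$ can be coloured with $k$ colours so that (i) every member separating a linked pair is crossed by all colours, and (ii) the arcs entering any light node have distinct colours.*

**Proof:** We use induction on $|V|$. The statement is trivial if no pair is linked. If no member is deficient, apply Lemma 3.1 with $T=V$ to the members avoiding a fixed node.

Otherwise some deficient member contains a linked pair, because $\mathcal C$ is symmetric. Let $K$ be a minimal one, and put $j=\rho(K)<k$. Let $S$ be the set of nodes of $K$ that belong to a linked pair. Define
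$$\mathcal A=\{X\in\mathcal C:X\subseteq K,\ X\cap S\ne\emptyset\},\qquad \mathcal P=\{P\subseteq K-S:K-P\in\mathcal C\}.$$
A deficient member meeting $S$ contains a linked pair. Hence $\rho(X)\ge k$ for all $X\in\mathcal A-\{K\}$.

Shrink $K$, keep the members that do not split it, and apply induction. This colours all arcs not inside $K$. The shrunken node is light, so the $j$ arcs entering $K$ have distinct colours. We shall colour the arcs inside $K$ so that (ii) holds in $K$ and, for each colour $i$:

* **(a)** every $X\in\mathcal A$ with $S\not\subseteq X$ is crossed by colour $i$;
* **(b)** if $X$ and $K-X$ both belong to $\mathcal A$, then an arc of colour $i$ joins them;
* **(c)** if $P\in\mathcal P$ contains an end of an arc of colour $i$ crossing $K$, then an arc of colour $i$ joins $P$ and $K-P$.

These properties imply (i). Let $X\in\mathcal C$ separate a linked pair. The pair lies entirely inside $K$ or entirely outside it. If $X$ does not split $K$, induction applies. If $X$ or its complement lies in $K$, then (a) applies. Otherwise all four regions determined by $X$ and $K$ are members. If $X$ splits $S$, then (b) applies.

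In the remaining case the pair lies outside $K$, and by symmetry we may assume $X\cap S=\emptyset$. By induction, an arc of colour $i$ crosses $X-K$. Either this arc crosses $X$, or it has an end in $X\cap K\in\mathcal P$ and (c) applies.

If $\mathcal A=\{K\}$, then (a)–(c) are vacuous, and (ii) can be met greedily. So let $Y$ be a maximal member of $\mathcal A-\{K\}$, and put $L=K-Y$. If $X\in\mathcal A$ meets both $Y$ and $L$, then $X\cup Y=K$, and so $L\subseteq X$. Applying this to $K-P$ shows that each $P\in\mathcal P$ contains $L$ or is disjoint from it.

**An anchored instance.** Form a digraph $D'$ on $K\cup\{r,z,h\}$, where $r,z,h$ are new nodes. Keep the arcs inside $K$. Move the tails of the arcs entering $K$ to $r$, and the heads of the arcs leaving $K$ to $z$. Add $k-j$ arcs from $r$ to $h$.

For $X\subseteq K$, write $\hat X=X+h$ if $L\subseteq X$, and $\hat X=X$ otherwise. Let
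$$\mathcal F_1=\{\hat X:X\in\mathcal A\}\cup(\{L\}\cap\mathcal A),\qquad \mathcal F_2=\{\hat P+z:P\in\mathcal P\}.$$
We check that $\mathcal F_1\cup\mathcal F_2$ is anchored at $S\cup\{r,z\}$. First ignore $h$.

* Two members of $\mathcal A$ satisfy (A1) and (A2), since $\mathcal C$ is symmetric crossing and $K\ne V$.
* The family $\mathcal P$ is closed under intersection and union, since all the sets $K-P$ contain $S$.
* For $X\in\mathcal A$ and $P\in\mathcal P$, the intersection and union of $X$ and $K-P$ lie in $\mathcal A$. Thus $X-P\in\mathcal A$ and $P-X\in\mathcal P$.

This settles all pairs in which neither set splits $L+h$. A member that splits $L+h$ is a subset of $L$ meeting $S$. Any other member is disjoint from it, contains it, or is also a subset of $L$. The first two cases are trivial. The third holds because $\mathcal F_1$ includes every member of $\mathcal A$ inside $L$. The same reasoning shows that $\mathcal F_1$ contains the union of any two intersecting members.

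In $D'$, the set $K+h$ has in-degree $k$, and the other members of $\mathcal F_1$ have in-degree at least $k$. Every arc of $D$ leaving $K-P$ becomes an arc entering $\hat P+z$. So the members of $\mathcal F_2$ have in-degree at least $j$. The nodes of $K$ are balanced, and no arc leaves $h$.

Theorem 1.3 now gives pairwise disjoint covers $A_1,\dots,A_k$ of $\mathcal F_1$ and $B_1,\dots,B_j$ of $\mathcal F_2$. Take each $A_i$ minimal. Since $K+h\in\mathcal F_1$, the $k$ arcs leaving $r$ lie one in each $A_i$. Renumber so that the arc entering $K$ with colour $i$, if there is one, lies in $A_i$. Since $\{z\}\in\mathcal F_2$, the $j$ arcs entering $z$ lie one in each $B_l$.

**Removing repeated heads.** By Lemma 2.1, the arcs of $A_i$ have distinct heads. Let $R_i$ be the set of these heads. We claim that
$$\text{if } P\in\mathcal P \text{ meets } R_i, \text{ then an arc of } A_i \text{ goes from } P \text{ to } K-P.\tag{3}$$
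Let $a\in A_i$ have its head in $P$, and let $M\in\mathcal F_1$ be entered by $a$ and by no other arc of $A_i$. By (A2), the set $M-(\hat P+z)$ belongs to $\mathcal F_1$. It is therefore entered by some $b\in A_i$ with $b\ne a$. As $b$ does not enter $M$, its tail is in $P$. Its head is then in $K-P$, which proves (3).

Let $\mathcal P_i$ consist of the sets $P\in\mathcal P$ that avoid $R_i$ and contain the tail of an arc of colour $i$ leaving $K$. Suppose this arc belongs to $B_l$. It is the only arc of $B_l$ with head $z$, and it does not enter $\hat P+z$. No arc of $B_l$ leaves $r$. Hence $B_l$ has an arc from $K-P$ to $P$.

Consider the sets $B_l$ whose arc into $z$ has colour $i$. We have shown that their arcs inside $K$ cover $\mathcal P_i$. Choose a minimal cover $C_i$ among these arcs. The family $\mathcal P_i$ is closed under unions, so the arcs of $C_i$ have distinct heads by Lemma 2.1. By minimality, none of these heads is in $R_i$.

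Give colour $i$ to the arcs of $A_i\cup C_i$ inside $K$. At every node of $K$, the entering arcs coloured so far have distinct colours. A light node has fewer than $k$ entering arcs, so the colouring can be completed subject to (ii).

**Checking (a)–(c).** For (c), either $P$ meets $R_i$ and (3) applies, or $P\in\mathcal P_i$ and $C_i$ supplies the arc.

For (b), the members $\hat X$ and $\widehat{K-X}$ of $\mathcal F_1$ are disjoint. The arc of $A_i$ leaving $r$ enters at most one of them. The other is entered by an arc of $A_i$ inside $K$, and this arc joins $X$ and $K-X$.

For (a), suppose first that $X\subseteq Y$ or $X\subseteq L$. Then $X\in\mathcal F_1$, and an arc of $A_i$ entering $X$ comes from an arc of $D$ with colour $i$. Otherwise $L\subseteq X$. Then $K-X=Y-X$ belongs to $\mathcal A$, and (b) applies. ■

**Proof of Corollary 1.6:** Let $g$ be the proper function. Replace each edge $e$ by $kx_e$ arcs in each direction, and apply Theorem 4.1. Every deficient member has $g$-value 0. It suffices to show that each member of $g$-value 1 separates a linked pair. We argue as in [3, Theorem 4.1].

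Being equal or linked is an equivalence relation. Let $C$ be one of its classes. Then $V-C$ is a union of deficient members, and we choose such a collection with minimum total size. Suppose two of its sets $X,Y$ intersect. Neither contains the other, so $X-Y$ and $Y-X$ are members. By (2), one of them is deficient, which contradicts the choice of the collection. Hence $V-C$ is a disjoint union of sets of value 0, and $g(C)=g(V-C)=0$. Every union of classes therefore has value 0, as required. ■

## 5 Integer-Valued Downward Monotone Functions

**Proof of Theorem 1.7:** Replace each edge $e$ by $kx_e$ copies, and let $d(X)$ be the number of edges crossing $X$ in the resulting graph. Thus $d\ge kf$. We use induction on $|V|$, the case $|V|=1$ being trivial.

Put $\mu(X)=\min_{v\in X}d(v)$. Let $K$ be minimal subject to $|K|\ge2$ and $d(K)\le\mu(K)$. Such a set exists because $V$ qualifies. By minimality, $d(X)\ge\mu(X)$ for every nonempty $X\subsetneq K$. For $1\le i\le\max_{v\in K}d(v)$, define $R_i\subseteq K$ as follows.

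* If $i\le d(K)$, then $R_i$ consists of the end in $K$ of the $i$th edge crossing $K$.
* If $d(K)<i\le\mu(K)$, then $R_i$ consists of one arbitrary node of $K$.
* If $i>\mu(K)$, then $R_i=\{v\in K:d(v)<i\}$.

All these sets are nonempty. Replace each edge inside $K$ by two opposite arcs. Let $X\subsetneq K$ be nonempty, with $b$ edges to $V-K$. Then $X$ meets $R_i$ for $b$ indices $i\le d(K)\le\mu(X)$, and for every $i>\mu(X)$. So $X$ misses at most $\mu(X)-b\le d(X)-b$ of the root sets, and $d(X)-b$ is its in-degree within $K$. Theorem 1.1 gives arc-disjoint spanning branchings $B_i$ of $K$ with root sets $R_i$.

Let $Z\subseteq V$ split $K$, and let $1\le i\le kf(Z)$. Every $v\in Z\cap K$ has $d(v)\ge kf(\{v\})\ge i$, so $B_i$ is defined. If $i\le\mu(K)$, then $B_i$ is a spanning tree of $K$ and crosses $Z$. If $i>\mu(K)$, then $R_i$ avoids $Z$, and again $B_i$ crosses $Z$.

Assign each $B_i$ to the class $i \bmod k$. Counting multiplicities, each class crosses $Z$ at least $f(Z)$ times, and each edge inside $K$ is used at most twice in total. The sets that do not split $K$ are handled by shrinking $K$ and applying induction, which uses no edge inside $K$. ■

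## 6 Conclusions

We have proved Conjecture 1.2 for anchored families and for proper functions restricted to symmetric crossing families. We have not proved it in general.

The directed conclusion of Theorem 1.3 does not extend to all uncrossable families. Take all nonempty proper node sets of the bidirected Petersen graph. Each has in-degree at least 3, but three disjoint covers would be three Hamiltonian cycles. A general proof must therefore choose the side from which a cut is entered, as we did in Section 4, or avoid orientations.

Two cases seem to be natural next steps. One is augmentation in which different terminals start with different connectivities. The other is crossing families that are not symmetric.
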